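# Convexity of LT Code Design under Random Inactivation Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number $N$ of random inactivations needed to decode an LT code depends on the output degree distribution $\Omega$. The results hold for every source block size $k$ and every number $m$ of received symbols. First, the expectation of any nondecreasing convex function of $N$ is shown to be convex in $\Omega$. Second, $\Pr\{N\le n\}^{1/m}$ is shown to be concave in $\Omega$ for every $n$. The case $n=0$ concerns the success probability of belief propagation. Moreover, $\Pr\{N\le n\}$ is log-concave in $n$ and in $m$, and for $0\le n<k$ the reciprocal of the mean number of symbols needed to reach $N\le n$ is concave in $\Omega$. Under each of these criteria, a locally optimal degree distribution is therefore globally optimal. Finally, a multiplicative iteration is proved to approach the maximum of $\Pr\{N\le n\}$ at an explicit rate.

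## I. Introduction

A Luby transform (LT) code [1] is specified by its source block size $k$ and its output degree distribution $\Omega$. LT codes are also the inner component of Raptor codes [2]. Their simplest decoder is belief propagation (BP), which stops when no equation has a single unknown left. Inactivation decoding [3] continues by setting an unknown aside, and recovers the unknowns set aside by Gaussian elimination. The cost of that elimination is cubic in the number $N$ of inactivations.

For a given $\Omega$, both decoders can be analyzed exactly. Recursions for BP were given in [4], [5]. Lázaro, Liva and Bauch [6] obtained the mean and the distribution of $N$ under random inactivation, and pointed to the cumulative distribution as the relevant quantity for a decoder with limited resources. Finding the best $\Omega$ is less well understood. Simulated annealing is used in [7], [8], and the exact optimization for BP in [9] is restricted to small $k$. Convex formulations are known for asymptotic or approximate objectives, such as the linear programs of [2] and the limiting random access cost of [10].

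In this paper we ask whether the exact finite length objectives can have local optima that are not global. For random inactivation we show that they cannot. With $m$ received symbols, $\mathsf E[N]$ and $\mathsf E[N^3]$ are convex in $\Omega$, and $\Pr\{N\le n\}^{1/m}$ is concave in $\Omega$. The throughput of a receiver that waits until $N\le n$ is concave as well. Taking $n=0$ covers both criteria of [9], namely the BP success probability and the mean number of symbols needed. To our knowledge, these properties were not known at general length and overhead even for BP.

The concavity proof uses the method of Lorentzian polynomials [11], [12], in the spectral form of [13]. This method has been applied to the rank of independent samples from a matroid [14], but the sets of symbols that BP can decode are not the spanning sets of a matroid (see Example 2). The closest earlier results concern classical parking functions, whose generating polynomial is a volume polynomial [15] and is strongly log-concave [16]. Combined with Proposition 1 below, they give concavity in the case $m=k$, $n=0$, where every received symbol must be used. Overhead and inactivations require a new argument, which is given in Proposition 4.

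Section II represents the decoder as a parking process. Section III treats expected costs, and Section IV treats the distribution of $N$. The design algorithm is given in Section V, and Section VI concludes.

## II. Inactivation Decoding as a Parking Process

There are $k$ input symbols and $m$ independent output symbols. Each output symbol draws a degree $d$ from $\Omega=(\Omega_1,\dots,\Omega_k)$ and a uniformly random set of $d$ input symbols as its neighbors. Initially all input symbols are *active*. The decoder removes one per step, and step $u$ is the step that begins with $u$ active symbols.

**Definition 1 (Ripple and cloud).** The ripple $\mathscr R_u$ consists of the output symbols with exactly one active neighbor at the beginning of step $u$. The cloud $\mathscr C_u$ consists of those with at least two.

**Algorithm 1 (Random inactivation [6]).** For $u=k,\dots,1$:

- If $\mathscr R_u\neq\emptyset$, select a uniformly random member and remove its active neighbor.
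- If $\mathscr R_u=\emptyset$, remove a uniformly random active symbol. This is an *inactivation*.

Let $N$ be the number of inactivations, and write
$$F_m(n;\Omega)=\Pr\{N\le n\}.$$
BP recovers all input symbols exactly when $N=0$.

Suppose for a moment that the input symbols are removed in a fixed order. A symbol of degree $d$ then first belongs to the ripple at step $a$ with probability $\rho_{d,a}$, where $\rho_{1,k}=1$,
$$\rho_{d,a}=a\binom{k-a-1}{d-2}\Big/\binom kd\qquad(d\ge2,\ 1\le a\le k-d+1),$$
and all other values are zero. Define the probability vector $\rho=\rho(\Omega)$ by $\rho_a=\sum_d\Omega_d\rho_{d,a}$. The map $\Omega\mapsto\rho(\Omega)$ is linear. It is injective because the largest $a$ with $\rho_{d,a}>0$ is $k-d+1$.

The following process adds random deadlines to the parking scheme of [17].

**Definition 2 (Parking process).** There are $k$ slots, numbered $1,\dots,k$ and initially free. Symbol $j$ has a *release step* $a_j\in\{1,\dots,k\}$. Given the release steps, the *deadlines* $b_j$ are independent, with $b_j$ uniform on $\{1,\dots,a_j\}$. In the order $j=1,\dots,m$, symbol $j$ takes the largest free slot in $[b_j,a_j]$, if there is one.

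**Example 1.** Let $k=m=4$, with intervals $[3,4]$, $[2,4]$, $[3,3]$ and $[1,1]$. The first two symbols take slots 4 and 3, the third takes no slot, and the fourth takes slot 1. Only slot 2 stays free.

The process can also be read slot by slot. Let $\mathscr Q_u$ be the set of symbols $j$ with $b_j\le u\le a_j$ that do not take a slot larger than $u$. Any symbol that takes slot $u$ belongs to $\mathscr Q_u$. Hence the member of $\mathscr Q_u$ with least index finds slot $u$ free and takes it.

The sets $\mathscr Q_k,\dots,\mathscr Q_u$ are thus determined by the release steps and by the deadlines that exceed $u$. Given these data, the members of $\mathscr Q_u$ have independent deadlines uniform on $\{1,\dots,u\}$. We obtain the following rule.

> **(P)** Slot $u$ stays free exactly when $\mathscr Q_u$ is empty. Otherwise one member takes it, and each other member is discarded independently with probability $1/u$. The remaining members continue as symbols with release step $u-1$.

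In particular, the law of the set of free slots does not depend on the order of $a_1,\dots,a_m$.

**Proposition 1.** *Let the output symbols be independent, with degree distributions $\Omega^{(1)},\dots,\Omega^{(m)}$. The set of steps at which Algorithm 1 inactivates has the same law as the set of free slots in the parking process with independent release steps $a_j\sim\rho(\Omega^{(j)})$.*

*Proof.* We use the argument behind the state recursions of [4], [6]. Condition on the history of the decoder up to the beginning of step $u$. The history consists of the removed input symbols in order, the selected output symbols, and all ripples and clouds so far.

The random choices of the decoder have the same probability for every graph consistent with this history. Consistency imposes a separate condition on the neighbor set of each output symbol. The neighbor sets are therefore conditionally independent.

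For a member of $\mathscr R_u$, the condition is invariant under permutations of the active symbols, so its active neighbor is uniform. For a member of $\mathscr C_u$, the condition is just that it has at least two active neighbors. The input symbol removed at step $u$ is independent of the neighbor sets of the unselected output symbols.

Consequently, each unselected ripple symbol leaves with probability $1/u$. Each cloud symbol $j$ enters the ripple with probability $\rho_{u-1}/(\rho_1+\dots+\rho_{u-1})$, where $\rho=\rho(\Omega^{(j)})$. All these events are independent. By (P), the Markov chains $(\mathscr C_u,|\mathscr R_u|)$ and $(\{j:a_j<u\},|\mathscr Q_u|)$ have the same transitions. Their initial laws agree because $\rho_k(\Omega)=\Omega_1$. ∎

From now on $N$ also denotes the number of free slots.

## III. Convexity of the Expected Number of Inactivations

Let $f$ be a nondecreasing convex function on $\{0,1,2,\dots\}$. Extend it to the negative integers linearly, with slope $f(1)-f(0)$. For $x_1,\dots,x_m\in\mathbb R^k$ put
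$$\Phi(x_1,\dots,x_m)=\sum_{a_1,\dots,a_m}x_1(a_1)\cdots x_m(a_m)\,\mathsf E[f(N)\mid a_1,\dots,a_m].$$
This form is symmetric and multilinear. By Proposition 1, the expected cost $\mathsf E[f(N)]$ of the LT code equals $\Phi(\rho,\dots,\rho)$. Its curvature is determined by the interaction of two symbols, which we may take to be the last two.

**Proposition 2.** *Let $m\ge2$, let $x_1,\dots,x_{m-2}$ be probability vectors, and let $\sum_aw_a=0$. Then $\Phi(x_1,\dots,x_{m-2},w,w)\ge0$.*

*Proof.* Condition on the release steps and deadlines of the first $m-2$ symbols. Let $s_1>\dots>s_\nu$ be the slots they leave free, and set $s_0=k+1$ and $s_{\nu+1}=0$. Partition $\{1,\dots,k\}$ into the blocks
$$B_i=\{a\ge1:s_i\le a<s_{i-1}\},\qquad 1\le i\le\nu+1.$$
One further symbol with release step $a\in B_i$ takes slot $s_i$ with probability $q_a=s_i/a$, and otherwise takes no slot. Put
$$\Delta_1=f(\nu)-f(\nu-1),\qquad\Delta_2=f(\nu-1)-f(\nu-2),$$
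so that $\Delta_1\ge\Delta_2\ge0$.

Let the last two symbols have release steps $a$ and $a'$. If these lie in different blocks, or both in $B_{\nu+1}$, the two symbols do not interact. The conditional expectation of $f(N)$ is then
$$f(\nu)-(q_a+q_{a'})\Delta_1+q_aq_{a'}(\Delta_1-\Delta_2).\tag{1}$$

Now let both lie in $B_i$ with $i\le\nu$. If the first takes $s_i$, the second finds a slot with probability $s_{i+1}/a'$ instead of $s_i/a'$. This adds $q_aq_{a'}(1-s_{i+1}/s_i)\Delta_2$ to (1).

Multiply by $w_aw_{a'}$ and sum over $a,a'$. Since $\sum_aw_a=0$, the result is
$$(\Delta_1-\Delta_2)\Big(\sum_aw_aq_a\Big)^2+\Delta_2\sum_{i=1}^{\nu}\Big(1-\frac{s_{i+1}}{s_i}\Big)\Big(\sum_{a\in B_i}w_aq_a\Big)^2.\tag{2}$$
This is nonnegative, and its average over the first $m-2$ symbols is $\Phi(x_1,\dots,x_{m-2},w,w)$. ∎

**Theorem 1.** *Under random inactivation, the following hold for all $k,m\ge1$ and every nondecreasing convex $f$.*

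1. *$\mathsf E[f(N)]$ is convex in $\Omega$.*
2. *It is strictly convex if $m\ge2$ and $f$ is strictly increasing.*
3. *If independent output symbols use distributions $\Omega^{(1)},\dots,\Omega^{(m)}$, then $\mathsf E[f(N)]$ is at most its value for the LT code with $\Omega=\frac1m\sum_j\Omega^{(j)}$.*

*Proof.* For $m=1$ the cost is linear, so let $m\ge2$. Take $\Omega\ne\Omega'$ and put $w=\rho(\Omega')-\rho(\Omega)\neq0$. Along the segment from $\Omega$ to $\Omega'$, the second derivative of the cost is $m(m-1)\Phi(\rho,\dots,\rho,w,w)$, where $\rho$ corresponds to the current point. Part 1 follows from Proposition 2.

For part 2 we have $\Delta_2>0$. It suffices to show that, at interior points of the segment, (2) is positive with positive probability. If $m=2$, the blocks $B_1,\dots,B_k$ are singletons and this is clear.

If $m\ge3$, let $c$ be the largest index with $w_c\ne0$. Then $c\ge2$ and $\rho_c>0$. With positive probability, the first $m-2$ symbols all have release step and deadline $c$. The nonempty blocks are then $\{c-1,c\}$ and singletons. If (2) vanished, $w$ would be supported on $\{c-1,c\}$ and would satisfy $w_{c-1}+(1-1/c)w_c=0$. Together with $w_{c-1}+w_c=0$, this gives $w_c=0$, a contradiction.

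For part 3, replacing two arguments $x,y$ of $\Phi$ by two copies of $(x+y)/2$ increases $\Phi$ by
$$\Phi\Big(\dots,\frac{x-y}2,\frac{x-y}2\Big)\ge0.$$
Among the tuples of probability vectors with a prescribed sum, consider those that maximize $\Phi$. By compactness, one of them has least $\sum_j\|x_j\|_2^2$. Its entries are all equal, since otherwise averaging two of them would give a maximizer with a smaller sum of squares. ∎

Thus, for $m\ge2$, each of $\mathsf E[N]$ and $\mathsf E[N^3]$ has exactly one local minimizer on any nonempty closed convex set of degree distributions.

## IV. Concavity of the Distribution of the Number of Inactivations

The indicator of $\{N>n\}$ is not convex, so Section III does not apply to $F_m$. We control the signature of the Hessian instead.

Call a real symmetric matrix *hyperbolic* if it has at most one positive eigenvalue, counted with multiplicity. Equivalently, its quadratic form is not positive definite on any two-dimensional subspace. Limits of hyperbolic matrices are hyperbolic. The second description gives two further facts for a hyperbolic $H$.

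- **(H1)** The matrix $S^THS-B$ is hyperbolic for every rectangular $S$ and positive semidefinite $B$ of matching sizes.
- **(H2)** If $y^THy>0$, then $(x^THy)^2\ge(x^THx)(y^THy)$ for every real vector $x$.

Let $T$ be a finite set of *types*. We write multisets over $T$ as count vectors $\alpha\in\mathbb Z_{\ge0}^T$, and denote the unit vectors by $e_i$.

**Definition 3.** A function $V:\mathbb Z_{\ge0}^T\to(0,\infty)$ is *hyperbolic* if the matrix
$$H_V(\alpha)=\big[V(\alpha+e_i+e_j)\big]_{i,j\in T}$$
is hyperbolic for every $\alpha$.

For a probability vector $y$ on $T$, let $(A_yV)(\alpha)=\sum_ly_lV(\alpha+e_l)$. The next proposition is a known closure property of Lorentzian polynomials [11], [12]. We include a proof by the method of [13].

**Proposition 3.** *Let $V$ be hyperbolic.*

1. *For every probability vector $y$, the function $A_yV$ is hyperbolic.*
2. *Let $P$ be a stochastic matrix from $T'$ to $T$. For a multiset $\alpha$ over $T'$, let $\alpha^P$ be obtained by moving its elements independently according to $P$. Then $W(\alpha)=\mathsf E[V(\alpha^P)]$ is hyperbolic.*

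*Proof.* For part 1 we may assume, by continuity, that all $y_l>0$. Fix $\alpha$, and put $H_l=H_V(\alpha+e_l)$ and $H=\sum_ly_lH_l$. We must show that $H$ is hyperbolic.

By symmetry in the three added elements, $H_ly=He_l$. Applying (H2) to each $H_l$ gives
$$x^THx\le\sum_ly_l\frac{(Hx)_l^2}{(Hy)_l}=x^THDHx,\qquad D=\operatorname{diag}\Big(\frac{y_l}{(Hy)_l}\Big).$$
Hence every eigenvalue $\mu$ of $K=D^{1/2}HD^{1/2}$ satisfies $\mu\le\mu^2$. The matrix $K$ has positive entries and fixes the positive vector $D^{-1/2}y$. By the Perron–Frobenius theorem, 1 is its largest eigenvalue and is simple. All other eigenvalues are therefore nonpositive, and $H$ is hyperbolic by (H1).

For part 2, let $y_1,\dots,y_r$ be the rows of $P$ indexed by the elements of $\alpha$. Then $V'=A_{y_1}\cdots A_{y_r}V$ is hyperbolic by part 1, and $H_W(\alpha)=PH_{V'}(0)P^T$. ∎

We now return to the decoder. The idea is to treat permission for one inactivation as an additional kind of symbol, which we call a *credit* and denote by $\star$. We also use a type $0$ for discarded symbols.

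Let $T_u=\{0,1,\dots,u,\star\}$. For a multiset $\alpha$ over $T_u$, run the parking process on slots $1,\dots,u$ with $\alpha_a$ symbols of release step $a$, for $1\le a\le u$. Let $N_u(\alpha)$ be the number of free slots. Elements of types $0$ and $\star$ take no part in the process.

Let $\mathcal G$ be the class of nonincreasing functions $g:\mathbb Z\to(0,\infty)$ with $g(\nu)^2\ge g(\nu-1)g(\nu+1)$ for all $\nu$. Define
$$V_u^g(\alpha)=\mathsf E\big[g\big(N_u(\alpha)-\alpha_\star\big)\big].$$
A symbol added last takes at most one slot and leaves the other symbols where they are. Hence a credit is worth at least as much as any symbol:
$$V_u^g(\alpha+e_a)\le V_u^g(\alpha+e_\star),\qquad a\in T_u.\tag{3}$$

**Proposition 4.** *The function $V_u^g$ is hyperbolic for all $u\ge0$ and $g\in\mathcal G$.*

*Proof.* We use induction on $u$, for all $g$ simultaneously. For $u=0$ and $\nu=-\alpha_\star$, the matrix in question is
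$$\begin{pmatrix}g(\nu)&g(\nu-1)\\g(\nu-1)&g(\nu-2)\end{pmatrix}.$$
Its determinant is nonpositive, so it is hyperbolic.

Let $u\ge1$ and $V=V_u^g$. The shifted function $g^+(\nu)=g(\nu+1)$ belongs to $\mathcal G$. Let $P$ send type $u$ to $0$ with probability $1/u$ and to $u-1$ otherwise, and let it fix all other types. By the induction hypothesis and Proposition 3,
$$W(\alpha)=\mathsf E\big[V_{u-1}^{g^+}(\alpha^P)\big]$$
is a hyperbolic function of multisets over $T_u$.

The shift in $g^+$ charges one inactivation for slot $u$. If a symbol takes that slot, a credit cancels the charge. Rule (P) therefore gives
$$V(\alpha)=\begin{cases}W(\alpha),&\alpha_u=0,\\ W(\alpha-e_u+e_\star),&\alpha_u\ge1.\end{cases}\tag{4}$$

If $\alpha_u\ge1$, then $H_V(\alpha)=H_W(\alpha-e_u+e_\star)$, which is hyperbolic.

Suppose $\alpha_u=0$. Let $\sigma:T_u\to T_u$ send $u$ to $\star$ and fix all other types. For $(i,j)\ne(u,u)$, equation (4) gives
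$$V(\alpha+e_i+e_j)=W(\alpha+e_{\sigma(i)}+e_{\sigma(j)}).$$
For the remaining entry, (4) and inequality (3) for $V_{u-1}^{g^+}$ give
$$V(\alpha+2e_u)=W(\alpha+e_\star+e_u)\le W(\alpha+2e_\star).$$
With the matrix $S$ defined by $Se_i=e_{\sigma(i)}$, we conclude that
$$H_V(\alpha)=S^TH_W(\alpha)S-\gamma\,e_ue_u^T$$
for some $\gamma\ge0$. This matrix is hyperbolic by (H1). ∎

**Theorem 2.** *Under random inactivation, for all $k,m\ge1$ and $n\ge0$, the function*
$$\Omega\mapsto F_m(n;\Omega)^{1/m}$$
*is concave. Moreover, for each fixed $\Omega$,*
$$F_m(n)^2\ge F_m(n-1)F_m(n+1),\qquad F_m(n)^2\ge F_{m-1}(n)F_{m+1}(n).\tag{5}$$

*Proof.* Fix $g\in\mathcal G$. For probability vectors $x_1,\dots,x_r$ on $T_k$ put
$$\Psi(x_1,\dots,x_r)=(A_{x_1}\cdots A_{x_r}V_k^g)(0)>0,$$
and extend $\Psi$ multilinearly. Let $\mathbf z$ be any finite list of probability vectors. By Propositions 3 and 4, the bilinear form $\Psi(\cdot,\cdot,\mathbf z)$ is hyperbolic. Thus (H2) gives
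$$\Psi(w,x,\mathbf z)^2\ge\Psi(w,w,\mathbf z)\,\Psi(x,x,\mathbf z)\tag{6}$$
for every real vector $w$ and probability vector $x$.

Let $x_\theta=x+\theta w$ run through a segment of probability vectors, and put $p(\theta)=\Psi(x_\theta,\dots,x_\theta,\mathbf z)$, with $m$ copies of $x_\theta$. For $m=1$ this function is affine. For $m\ge2$,
$$p'=m\Psi(w,x_\theta,\dots,x_\theta,\mathbf z),\qquad p''=m(m-1)\Psi(w,w,x_\theta,\dots,x_\theta,\mathbf z).$$
By (6), $pp''\le(1-1/m)(p')^2$. This says that $p^{1/m}$ is concave.

For any integer $n$, take $g(\nu)=\eta^{\max(\nu-n,0)}$ with $0<\eta<1$, which belongs to $\mathcal G$. As $\eta\to0$, the form $\Psi$ converges to the form $\Psi_n$ that gives the probability of $\{N_k(\alpha)-\alpha_\star\le n\}$ when the elements of $\alpha$ are drawn independently from its arguments. Inequality (6) passes to the limit, and so does the concavity of
$$x\mapsto\Psi_n(\underbrace{x,\dots,x}_{m},\mathbf z)^{1/m}.\tag{7}$$
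Taking $x=\rho(\Omega)$ and $\mathbf z$ empty proves the first claim.

For the first inequality in (5), apply (6) to $\Psi_{n-1}$ with $w=e_\star$, $x=e_0$, and $\mathbf z$ consisting of $m$ copies of $\rho$. For the second, apply it to $\Psi_n$ with $w=\rho$, $x=e_0$, and $m-1$ copies of $\rho$. ∎

The concavity statement extends to three related settings.

- *Erasure channels.* If $m$ symbols are sent and each is erased independently with probability $\varepsilon$, take $x=\varepsilon e_0+(1-\varepsilon)\rho(\Omega)$ in (7).
- *Random precodes.* If Algorithm 1 also uses independent parity checks, each with a support distribution invariant under permutations of the $k$ symbols, place these checks in $\mathbf z$. An empty check has type $0$.
- *Partial recovery.* The probability that BP recovers at least $k-\ell$ symbols is the probability that no slot above $\ell$ stays free. Count only those slots, and start the induction of Proposition 4 at $u=\ell$. There $V(\alpha)=g(-\alpha_\star)$, which is hyperbolic by the case $u=0$ and (H1).

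The next example shows the limits of Theorem 2.

**Example 2.** (a) The exponent $1/m$ cannot in general be raised above $1/(m-1)$. Take $m=k\ge2$, $\Omega_1=t$ and $\Omega_k=1-t$. BP needs at least $k-1$ symbols of degree one, and $F_k(0)$ has order $t^{k-1}$ as $t\to0$.

(b) The uniform choice of neighbors is essential. Let $k=m=3$, and draw the neighbor sets $\{1\},\{1,2\},\{1,2,3\}$ with probabilities $\frac16,\frac16,\frac23$. BP succeeds with probability $1/9$. The same holds for $\{3\},\{2,3\},\{1,2,3\}$. For the equal mixture of these two laws, three decodable triples contain $\{1,2,3\}$ and four do not. The success probability is
$$6\Big(3\cdot\frac23\cdot\frac1{12^2}+\frac4{12^3}\Big)=\frac7{72}<\frac19.$$
The basis polynomial of a matroid is log-concave [11], so the decodable triples are not the bases of a matroid.

(c) The probability mass function of $N$ need not be log-concave. For $k=3$ and $\Omega_1=\Omega_3=\frac12$, we have $\Pr\{N=2\}\ge2^{-m}$ and $\Pr\{N\ge1\}\le3(2/3)^m+3(1/3)^m$. Hence $\Pr\{N=1\}^2<\Pr\{N=0\}\Pr\{N=2\}$ for large $m$.

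We next consider a receiver that collects symbols until at most $n$ inactivations are needed. It fixes one uniformly random ordering of the input symbols and always inactivates the first active one. For each $m$ this has the law of Algorithm 1.

An input symbol is then inactivated exactly when BP cannot recover it after being given all earlier symbols of the ordering. Hence $N$ does not increase as output symbols arrive. If $M_n$ is the first $m$ for which $N\le n$, then $\Pr\{M_n\le m\}=F_m(n;\Omega)$.

**Theorem 3.** *For this receiver and $0\le n<k$, the throughput $k/\mathsf E[M_n]$ is concave in $\Omega$, with the convention $k/\infty=0$.*

*Proof.* For $\lambda\in[0,\infty)^k$, let $G(\lambda)$ be the probability of $\{N\le n\}$ when the numbers of symbols of each degree $d$ are independent Poisson variables with means $\lambda_d$. The function $G$ is continuous and nondecreasing, and $G(0)=0$.

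It is also the limit as $r\to\infty$ of $\Psi_n(x,\dots,x)$, with $r$ copies of
$$x=\Big(1-\frac1r\sum_d\lambda_d\Big)e_0+\frac1r\rho(\lambda).$$
Since $x$ is affine in $\lambda$, (7) shows that the sets $\{G\ge s\}$ are convex.

Put $\tau_s(\Omega)=\inf\{t:G(t\Omega)\ge s\}$. Using $\int_0^\infty e^{-t}t^m\,dt=m!$, we get
$$\mathsf E[M_n]=\sum_{m\ge0}\big(1-F_m(n;\Omega)\big)=\int_0^\infty\big(1-G(t\Omega)\big)\,dt=\int_0^1\tau_s(\Omega)\,ds.\tag{8}$$

Let $\Omega''=(1-\theta)\Omega+\theta\Omega'$ with $0<\theta<1$. Suppose first that the means for $\Omega$ and $\Omega'$ are finite. The weighted harmonic mean
$$h(p,q)=\Big(\frac{1-\theta}p+\frac\theta q\Big)^{-1}$$
is concave on $(0,\infty)^2$, and $h(p,q)\Omega''$ is a convex combination of $p\Omega$ and $q\Omega'$. Therefore
$$\tau_s(\Omega'')\le h\big(\tau_s(\Omega),\tau_s(\Omega')\big).$$
By (8) and Jensen's inequality, $\mathsf E_{\Omega''}[M_n]\le h(\mathsf E_\Omega[M_n],\mathsf E_{\Omega'}[M_n])$, which is the claim.

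If one mean is infinite, say that for $\Omega'$, monotonicity of $G$ gives $\tau_s(\Omega'')\le\tau_s(\Omega)/(1-\theta)$. The claim again follows from (8). ∎

## V. Degree Distribution Design

Theorems 1–3 give convex programs over any convex set of degree distributions. Bounds on the average and maximum degree define such sets. So does a limit on the union bound for rank deficiency of a binary LT code,
$$\sum_{i=1}^k\binom ki\pi_i(\Omega)^m.$$
Here $\pi_i(\Omega)$ is the probability that an output symbol has an even number of neighbors in a fixed set of size $i$. It is nonnegative and linear in $\Omega$, so the bound is convex.

When the only constraint is a set $\mathcal D$ of allowed degrees, a simple iteration suffices. Fix $k,m,n$ and write $F(\Omega)=F_m(n;\Omega)$. Conditioning on the $m$ degrees expresses $F$ as a homogeneous polynomial of degree $m$ in $(\Omega_d)_{d\in\mathcal D}$, with nonnegative coefficients. Let $F^*$ be its maximum over distributions on $\mathcal D$. Where $F(\Omega)>0$, define
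$$r_d(\Omega)=\frac{\partial_dF(\Omega)}{mF(\Omega)}=\frac{\Pr\{N\le n\mid\text{symbol 1 has degree }d\}}{\Pr\{N\le n\}},$$
so that $\sum_d\Omega_dr_d(\Omega)=1$.

All these ratios can be computed from $k$ runs of the recursion in [6]. Run $a$ uses $m-1$ symbols and adds one symbol to the ripple at step $a$. The results are then averaged with the weights $\rho_{d,a}$.

**Algorithm 2.** Let $\Omega^0$ be uniform on $\mathcal D$, and iterate
$$\Omega_d^{t+1}=\Omega_d^t\,r_d(\Omega^t).$$

Each step replaces $\Omega$ by the degree distribution of a received symbol conditioned on $N\le n$. This is the Baum–Eagon transformation, which is known not to decrease $F$ [18]. Theorem 2 makes it globally convergent. The proof combines the telescoping argument of Arimoto [19] with a form of the entropy contraction for log-concave polynomials in [20].

**Theorem 4.** *Assume random inactivation and $F^*>0$. Then $F(\Omega^t)$ is nondecreasing and*
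$$\ln\frac{F^*}{F(\Omega^t)}\le\frac{m\ln|\mathcal D|}{t+1}.$$
*Moreover, every distribution $\Omega$ on $\mathcal D$ with $F(\Omega)>0$ satisfies*
$$F^*\le F(\Omega)\Big(\max_{d\in\mathcal D}r_d(\Omega)\Big)^m.\tag{9}$$

*Proof.* Let $F(\Omega)>0$. By Theorem 2, $F^{1/m}$ lies below its tangent at $\Omega$. By homogeneity this gives, for every nonnegative vector $x$,
$$F(x)\le F(\Omega)\Big(\sum_dx_dr_d(\Omega)\Big)^m,\tag{10}$$
which proves (9).

In the other direction, let $d_1,\dots,d_m$ be the degrees drawn from $\Omega$. Then
$$\frac{F(x)}{F(\Omega)}\ge\mathsf E\Big[\prod_j\frac{x_{d_j}}{\Omega_{d_j}}\ \Big|\ N\le n\Big].$$
Jensen's inequality yields
$$\ln\frac{F(x)}{F(\Omega)}\ge m\sum_d\Omega_dr_d(\Omega)\ln\frac{x_d}{\Omega_d},\tag{11}$$
where the sum is over the $d$ with $\Omega_dr_d(\Omega)>0$, provided $x_d>0$ for these $d$.

Let $\mathcal D'$ be the set of degrees that occur in the polynomial $F$. By induction, $\Omega_d^t$ and $r_d(\Omega^t)$ are positive for all $d\in\mathcal D'$, so the iteration is well defined. Write $D(\cdot\|\cdot)$ for relative entropy. With $\Omega=\Omega^t$ and $x=\Omega^{t+1}$, the right side of (11) is $mD(\Omega^{t+1}\|\Omega^t)\ge0$. This proves monotonicity.

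Let $\Omega^*$ be a maximizer. The partial derivatives of $F$ at $\Omega^*$ are equal on its support, so $r_d(\Omega^*)=1$ there. In particular, the support lies in $\mathcal D'$. Put $x_d=\Omega_d^*/r_d(\Omega^t)$ on this support and $x_d=0$ elsewhere.

Inequality (10) at $\Omega^t$ gives $F(x)\le F(\Omega^t)$. Inequality (11) at $\Omega^*$ then gives
$$\ln\frac{F^*}{F(\Omega^t)}\le m\sum_d\Omega_d^*\ln r_d(\Omega^t)=m\big[D(\Omega^*\|\Omega^t)-D(\Omega^*\|\Omega^{t+1})\big].$$
Summing over iterations $0,\dots,t$, and using monotonicity and $D(\Omega^*\|\Omega^0)\le\ln|\mathcal D|$, completes the proof. ∎

The bound (9) also certifies distributions found by other methods.

**Example 3.** For $k=m=3$ and $n=0$, direct counting gives
$$F=\tfrac29\Omega_1^3+\tfrac43\Omega_1^2\Omega_2+2\Omega_1^2\Omega_3+2\Omega_1\Omega_2^2+4\Omega_1\Omega_2\Omega_3.$$
At $\Omega=(0.517,0.397,0.086)$ we have $F=0.45174\ldots$ and $\max_dr_d<1.0003$. Hence $0.4517<F^*<0.4522$.

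## VI. Conclusions and Discussion

Under random inactivation, three exact design problems for LT codes are convex at every block length. These are minimizing the mean of a nondecreasing convex cost of the inactivations, maximizing the probability of staying within an inactivation budget, and maximizing the throughput under such a budget. The last two include BP decoding. The recursions of [6] can therefore be used to find globally optimal degree distributions and to certify them.

Two questions remain open. The proofs do not cover strategies that inspect the cloud, such as maximum component inactivation, because Proposition 1 does not apply to them. Also, for $n\ge1$ the event $N\le n$ does not guarantee that Gaussian elimination succeeds. Rank deficiency can be controlled by the convex constraint of Section V, but we do not know whether the joint probability of $N\le n$ and full rank is log-concave in $\Omega$.
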